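# How Far the Gaussian Error Formulas Extend for Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Pavlenko and von Rosen gave Gaussian formulas for the error of augmented naive Bayes classifiers whose features form a growing number of independent blocks. We determine how far these formulas extend to general finite-valued networks, and how far they can be beaten. They hold for all bounded degree networks on $p$ features whose treewidth is at most a small multiple of $\ln\ln p$, and this order of treewidth is sharp. On average over the directions of the class differences, no network and no classifier improves on their optimally weighted rule. Particular networks, however, do much better. At cross-entropy distance $\mathcal J$, the ideal Gaussian risk is $e^{-\mathcal J/8+o(\mathcal J)}$. We construct noisy binary networks, with two parents per feature, on which a trained classifier has risk about $e^{-\mathcal J/2}$. For every $\mathcal J$, these networks come arbitrarily close to the smallest risk that any pair of distributions allows.

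## 1 INTRODUCTION

Bayesian network classifiers relax the naive Bayes model by allowing arcs between the features [5]. Each arc adds parameters, so it is natural to study their accuracy when the number of parameters is comparable to the sample size.

Pavlenko and von Rosen [13] did this in the *growing dimension asymptotics*, an approach developed earlier in [11]. They expressed the error through the cross-entropy distance $\mathcal J$ between the classes and the number of parameters per observation. They also found the best way to weight sets of features by their estimated discriminative power. Their networks consist of independent blocks of fixed size. Independence of blocks or features is also assumed in later work on empirical Bayes classifiers [1,6] and block selection [14]. Dependence has been treated for Gaussian classes with a common covariance, for instance in [3], but there the ideal risk is automatically $\Phi(-\sqrt{\mathcal J}/2)$.

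We keep the scaling of [13] and allow an arbitrary graph with boundedly many parents per node. We first give a necessary and sufficient condition for the Gaussian formulas, and a lower bound for all classifiers. We then show that treewidth of order $\ln\ln p$ is the boundary of their validity. Below this boundary, no network beats $\Phi(-\sqrt{\mathcal J}/2)$.

Our main example shows that other networks do beat it. Every conditional probability in the example stays away from zero and one, and differs between the classes by only $O(p^{-1/2})$. Nevertheless, the network adds up its own evidence and stops producing more when it has enough. In effect it runs Wald's sequential test [17], which multiplies the error exponent by four. No larger gain is possible.

The construction uses von Neumann's layers of noisy gates [12] and Valiant's amplification [16], with shrinking layers as in [8]. The treewidth results draw on percolation bounds for information flow [2,15] and on the work of Makur, Mossel and Polyanskiy [10], who showed that a layered network needs width logarithmic in its depth to remember a bit.

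## 2 OVERVIEW OF THE MODEL AND THE GAUSSIAN FORMULAS

There are two equally likely classes, with $n$ training observations from each. The features $x_1,\dots,x_p$ take values in $\{0,\dots,m\}$ and are the nodes of a known acyclic graph, numbered so that parents precede children. The class influences every feature, and is not counted in degrees or treewidth.

A *row* $r$ is a node together with a configuration of its parents. In class $j$ it carries a probability vector $\theta_r^j$, which has $m$ free parameters. Let $\kappa$ be the number of rows. An observation $\mathbf x$ uses one row $r(i)$ of each node $i$, and
$$P^j(\mathbf x)=\prod_i\theta^j_{r(i)}(x_i).$$
Let $\mathbf 1_r$ indicate that row $r$ is used, and let $q_r^j$ be the probability of this under $P^j$.

A sequence of networks is *regular* if every node has at most $k$ parents and
$$\kappa/n\to\rho\in(0,\infty),\qquad \theta_r^j(y)\ge\delta,\qquad |\theta_r^1(y)-\theta_r^2(y)|\le C_0/\sqrt n, \tag{1}$$
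where $m,k,\delta>0,C_0$ do not depend on $n$. Then $p$ is of order $n$ and $q_r^j\ge\delta^k$. A graph without arcs gives the multinomial version of the model in [13], with one row for each block. Below, $C$ denotes constants that do not depend on $n$.

The cross-entropy distance is the symmetrized Kullback-Leibler divergence. By the chain rule,
$$\mathcal J=\sum_r\mathcal J_r,\qquad \mathcal J_r=q_r^1\,\mathrm{KL}(\theta_r^1,\theta_r^2)+q_r^2\,\mathrm{KL}(\theta_r^2,\theta_r^1).$$
The *discriminative power* of a row is $n\mathcal J_r/2$. Whenever $H$ appears, it is the assumed limit of the empirical distribution of these powers.

Suppose that $N_r^j$ training observations of class $j$ use row $r$, and that $N_r^j(y)$ of them have outcome $y$. We estimate the row and its power by
$$\hat\theta_r^j(y)=\frac{N_r^j(y)+1}{N_r^j+m+1},\qquad \hat u_r=\frac{N_r^1N_r^2}{N_r^1+N_r^2}\sum_y\big(\hat\theta_r^1(y)-\hat\theta_r^2(y)\big)\ln\frac{\hat\theta_r^1(y)}{\hat\theta_r^2(y)},$$
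with $0/0=0$. For a bounded continuous $w\ge0$, not identically zero, the weighted discriminant is
$$\mathcal D_w=\sum_i w(\hat u_{r(i)})\ln\big(\hat\theta^1_{r(i)}(x_i)/\hat\theta^2_{r(i)}(x_i)\big).$$
Let $\mathcal R(w)$ be the risk of classifying by its sign. Let $\mathcal R^*$ be the risk of the ideal discriminant $\mathcal D=\ln(P^1/P^2)$. For independent blocks, the formulas of [13] read
$$\mathcal R^*=\Phi(-\sqrt{\mathcal J}/2)+o(1), \tag{2}$$
$$\mathcal R(w)\to\Phi\big(-E(w)/\sqrt{V(w)}\big). \tag{3}$$
Here $E(w)=\rho\int e\,dH$ and $V(w)=\rho\int v\,dH$, where
$$e(\gamma^2)=\mathsf E\,w(|Y|^2)\langle Y,\gamma\rangle,\qquad v(\gamma^2)=2\mathsf E\,w(|Y|^2)^2|Y|^2,$$
$Y\sim\mathcal N_m(\gamma,I)$ and $\gamma^2=|\gamma|^2$. These are the noncentral $\chi^2$ integrals in equation (12) of [13]. For the plug-in rule $w\equiv1$, formula (3) becomes $\Phi(-\mathcal J/(2\sqrt{\mathcal J+2m\rho}))$.

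Give $\gamma$ a uniform direction and let $\gamma^2\sim H$. The optimal weight $w_0$ of [13] is then determined by $w_0(|Y|^2)Y=\mathsf E[\gamma\mid Y]$, and its limiting risk is
$$\mathcal R_0=\Phi\big(-\sqrt{\rho d/2}\big),\qquad d=\mathsf E\big|\mathsf E[\gamma\mid Y]\big|^2. \tag{4}$$
Since $2\rho d\le2\rho\int\gamma^2dH=\lim\mathcal J$, none of these formulas goes below (2).

For comparison, we recall the classical bound for arbitrary distributions. Put
$$\omega(R)=2(1-2R)\ln\frac{1-R}{R},\qquad 0<R\le\tfrac12,$$
and let $\mathcal W$ be the inverse of this decreasing, strictly convex function. With $\bar{\mathsf E}$ denoting expectation under $(P^1+P^2)/2$,
$$\mathcal R^*=\bar{\mathsf E}\frac1{1+e^{|\mathcal D|}},\qquad \mathcal J=\bar{\mathsf E}\,\omega\Big(\frac1{1+e^{|\mathcal D|}}\Big). \tag{5}$$
Jensen's inequality gives
$$\mathcal R^*\ge\mathcal W(\mathcal J). \tag{6}$$
Equality requires $|\mathcal D|$ to be constant, so $\mathcal W(\mathcal J)<\Phi(-\sqrt{\mathcal J}/2)$ for all $\mathcal J>0$.

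## 3 HIGH-DIMENSIONAL FRAMEWORK FOR GENERAL NETWORKS

We begin by finding exactly when (2) and (3) hold. We use the martingale central limit theorem [7, Corollary 3.1] in the following form. Suppose that the sums of conditional means, variances and fourth moments of an adapted array tend in probability to constants $\mu$, $\sigma^2$ and $0$. Then the sum of the array tends in law to $\mathcal N(\mu,\sigma^2)$.

Write $\theta_r^1=\theta_r(1+h_r)$ and $\theta_r^2=\theta_r(1-h_r)$. The function $h_r$ is $O(n^{-1/2})$. It lies in the $m$-dimensional space of centered functions in $L^2(\theta_r)$, whose norm we denote by $|\cdot|$. For fixed real $\lambda$, let $P_\lambda$ be the network with rows $\theta_r(1+\lambda h_r)$. We call $P=P_0$ the *midpoint network*, and write $\mathsf E_P$ for its expectation. Put
$$q_r=\mathsf E_P\mathbf 1_r,\qquad \gamma_r=\sqrt{2nq_r}\,h_r,\qquad S=\sum_ih_{r(i)}(x_i),\qquad Q=4\sum_r\mathbf 1_r|h_r|^2 .$$
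The variable $Q$ is bounded. The likelihood ratio $L_\lambda=dP_\lambda/dP$ satisfies
$$\mathsf E_PL_\lambda^2\le(1+C/n)^p=O(1),\qquad \ln L_\lambda=\lambda S-\lambda^2Q/8+o_P(1). \tag{7}$$
The first relation follows by successive conditioning. The second follows by Taylor expansion, since $\sum_ih_{r(i)}(x_i)^2-Q/4$ is a sum of martingale differences of size $O(1/n)$. Both divergences in a row equal $2|h_r|^2+O(n^{-3/2})$, so
$$\mathcal R^*=\tfrac12\mathsf E_P\min(L_1,L_{-1}),\qquad \mathcal J=\tfrac12\mathsf E_P(L_1+L_{-1})Q+o(1). \tag{8}$$
The power of row $r$ is $\gamma_r^2(q_r^1+q_r^2)/(2q_r)+o(1)$.

The relevant measure of dependence is
$$\Delta=\kappa^{-2}\sum_{r,r'}|\mathsf{Cov}_P(\mathbf 1_r,\mathbf 1_{r'})|.$$

**Sufficiency.** Suppose that $\Delta\to0$. For any bounded array $b_r$,
$$\kappa^{-1}\sum_rb_r(\mathbf 1_r-q_r)\to0 \tag{9}$$
in $L^2(P)$, and hence in $L^1(P^j)$ by (7). In particular, $Q-\mathcal J\to0$ in both classes. The conditional means and variances of the terms of $\mathcal D$ sum to $\pm Q/2+o(1)$ and $Q+o(1)$. The martingale theorem and (5), applied along subsequences on which $\mathcal J$ converges, give (2).

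Taking $b_r=\operatorname{sign}(q_r^j-q_r)$ in (9) shows that $\kappa^{-1}\sum_r|q_r^j-q_r|\to0$. By Hoeffding's inequality, with probability tending to one all counts $N_r^j$ exceed $n\delta^k/2$, and all but $o(\kappa)$ of them equal $nq_r(1+o(1))$.

Let the test observation come from class 1. Reveal it together with the training data, one feature at a time. Before feature $i$ is revealed, the row $r=r(i)$ and its two counts are known, and the outcomes in that row are fresh multinomial samples.

Suppose that both counts are $nq_r(1+o(1))$, and write $\hat\theta_r^j=\theta_r(1+\hat h^j)$. The vectors
$$Y=\sqrt{nq_r/2}\,(\hat h^1-\hat h^2),\qquad Y'=\sqrt{nq_r/2}\,(\hat h^1+\hat h^2)$$
are asymptotically independent, with laws $\mathcal N_m(\gamma_r,I)$ and $\mathcal N_m(0,I)$. Also $\hat u_r=|Y|^2+o_P(1)$. Given the estimates, the $i$th term of $\mathcal D_w$ has mean
$$w(\hat u_r)\big[\mathrm{KL}(\theta_r^1,\hat\theta_r^2)-\mathrm{KL}(\theta_r^1,\hat\theta_r^1)\big]=\frac{w(|Y|^2)\langle Y,\gamma_r-Y'\rangle+o_P(1)}{nq_r}$$
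and second moment $(2w(|Y|^2)^2|Y|^2+o_P(1))/(nq_r)$.

We may take expectations in these expansions. Indeed, $\sqrt n(\hat\theta_r^j-\theta_r^j)$ has bounded moments, the estimates exceed $\delta/2$ outside an exponentially unlikely event, and their logarithms are always $O(\ln n)$. The approximations are uniform because $(\theta_r,q_r,\gamma_r)$ ranges over a compact set. For every row with counts above $n\delta^k/2$, the same bounds make the first two conditional moments $O(1/n)$ and the fourth $O(1/n^2)$.

The conditional means therefore sum to $n^{-1}\sum_r\mathbf 1_re(\gamma_r^2)/q_r+o_P(1)$, which tends to $E(w)$ by (9). Likewise the variances sum to $V(w)+o_P(1)$. Class 2 is symmetric, and (3) follows.

**Random class differences.** For the converse, and for the lower bound, we average over the $h_r$. We use the identity
$$\tfrac12\mathsf E\,e^{-s|Z|-s^2/2}=\Phi(-s),\qquad Z\sim\mathcal N(0,1),\quad s\ge0. \tag{10}$$
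Observe also that $z\mapsto\Phi(-\sqrt z)$ is convex, with second derivative bounded away from zero on bounded intervals.

**Lemma 1:** *Fix the midpoint networks, and let the $h_r$ be random and bounded by $C/\sqrt n$.*

*(a) If they are independent with mean zero, then $q_r^j-q_r\to0$ in mean square, uniformly in $r$.*

*(b) Suppose that, for some filtration, each $h_r$ of node $i$ is $\mathcal F_i$-measurable with mean zero given $\mathcal F_{i-1}$. Suppose that its conditional covariance differs from a nonrandom covariance $\Sigma_r$ by $o(1/n)$ in mean, uniformly in $r$. Then the average of $\mathcal R^*$ is*
$$\mathsf E_P\,\Phi\Big(-\sqrt{\textstyle\sum_r\mathbf 1_r\operatorname{tr}\Sigma_r}\Big)+o(1).$$

*Proof.* (a) The average of $L_{\pm1}(\mathbf x)$ over the $h_r$ is one. The average of $L_{\pm1}(\mathbf x)L_{\pm1}(\mathbf x')$ is $\Pi=\prod_i(1+g_i)$. Here $g_i$ is the mean of $h_r(x_i)h_r(x_i')$ if both observations use the same row $r$ of node $i$, and is zero otherwise. For independent $\mathbf x,\mathbf x'\sim P$, the $g_i$ are martingale differences of size $O(1/n)$. Hence $\mathsf E(\Pi-1)^2=O(1/n)$. The mean square in question is $\mathsf E[\mathbf 1_r(\mathbf x)\mathbf 1_r(\mathbf x')(\Pi-1)]=O(n^{-1/2})$.

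(b) Fix $\mathbf x$. Let $s^2(\mathbf x)$ be the sum of the variances that the $\Sigma_r$ assign to the terms $h_{r(i)}(x_i)$. By the martingale theorem, $S$ is asymptotically $\mathcal N(0,s^2(\mathbf x))$. The sum of the squared terms is $s^2(\mathbf x)+o_P(1)$. By (10), the average of $\frac12\min(L_1,L_{-1})$ is $\Phi(-s(\mathbf x))+o(1)$. This holds along every sequence of points $\mathbf x$, hence uniformly. Finally, under $P$ the difference $s^2(\mathbf x)-\sum_r\mathbf 1_r\operatorname{tr}\Sigma_r$ is a sum of martingale differences of size $O(1/n)$. ∎

**Necessity.** Suppose that $\Delta$ is bounded away from zero along a subsequence. For independent $\mathbf x,\mathbf x'\sim P$,
$$\mathsf E_{\mathbf x'}\mathsf{Var}_{\mathbf x}\sum_r(\mathbf 1_r(\mathbf x')-q_r)\mathbf 1_r(\mathbf x)=\sum_{r,r'}\mathsf{Cov}_P(\mathbf 1_r,\mathbf 1_{r'})^2\ge\kappa^2\Delta^2 .$$
Fix a suitable $\mathbf x'$ and take the positive or the negative parts of the coefficients. This gives $b_r\in[0,1]$ with $\mathsf{Var}_P\sum_rb_r\mathbf 1_r\ge\kappa^2\Delta^2/4$.

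Choose $h_r$ with $|h_r|^2=b_r/\kappa$ and give them independent random signs. Then $Q$ does not depend on the signs, and $\mathsf{Var}_PQ\ge4\Delta^2$. By Lemma 1, $\mathcal J-\mathsf E_PQ\to0$ in probability, and the average of $\mathcal R^*$ is $\mathsf E_P\Phi(-\sqrt Q/2)+o(1)$. By strong convexity, this exceeds $\Phi(-\sqrt{\mathsf E_PQ}/2)$ by a positive constant. Some choice of signs therefore violates (2). We have proved the following.

**Theorem 1:** *Formulas (2) and (3) hold for every regular sequence with $\Delta\to0$. If $\Delta$ is bounded away from zero along a subsequence, then some regular sequence with the same midpoint networks has $\mathcal R^*-\Phi(-\sqrt{\mathcal J}/2)$ eventually bounded below by a positive constant along that subsequence.*

The same averaging bounds the risk of every trained classifier. Fix any midpoint networks satisfying (1), and any $H$ of bounded support. Draw the $\gamma_r$ independently, with uniform directions and $\gamma_r^2\sim H$. By Lemma 1(a), the powers have limiting distribution $H$, and $N_r^j/n-q_r\to0$ in probability, uniformly in $r$.

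The prior and the likelihood both factor over rows. So the two predictive distributions are the networks with rows $\theta_r(1\pm\bar h_r)$, where $\bar h_r$ is the posterior mean. The least average risk of any classifier is the average of $\mathcal R^*$ for this pair.

Let $\mathcal F_i$ be generated by the first $i$ features of the training data. For a row of node $i$, we have $\bar h_r=\mathsf E[h_r\mid\mathcal F_i]$ and $\mathsf E[\bar h_r\mid\mathcal F_{i-1}]=0$. Given counts $nq_r(1+o(1))$, the log likelihood ratio of that row is $\langle\gamma,Y\rangle-\gamma^2/2+o_P(1)$, uniformly for bounded $\gamma$. The posterior mean of $\gamma_r$ is therefore $w_0(|Y|^2)Y+o_P(1)$, and it is bounded.

Lemma 1(b) now applies to the $\bar h_r$ with $\Sigma_r=dI/(2mnq_r)$. Since $\mathsf E_P\sum_r\mathbf 1_r\operatorname{tr}\Sigma_r\to\rho d/2$, Jensen's inequality gives the next result.

**Theorem 2:** *For arbitrary midpoint networks satisfying (1), with class differences drawn as above, every classifier has average risk at least $\mathcal R_0-o(1)$. This holds even if the classifier knows the midpoint network and $H$.*

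Any improvement on (4) must therefore come from special class differences. We return to these in Section 5.

## 4 NETWORKS OF SMALL TREEWIDTH

We now give a condition on the graph alone. Suppose that its treewidth $\beta$, with directions ignored, satisfies
$$\beta\le\frac{\ln\ln p}{5\ln(2/\delta)}. \tag{11}$$

Generate $P_\lambda$ from independent variables $U_i$ as follows. With probability $\delta/2$, node $i$ is *closed* and takes the value $0$. Otherwise it is *open*, and $U_i$ lists one independent outcome for each of its rows, drawn from that row's residual distribution. The residual probabilities are bounded below, so the divergence between the laws of $U_i$ under $P$ and $P_\lambda$ is $O(1/n)$.

To find the row used by a node $v$, inspect $U_i$ at its parents, and continue to the parents of every inspected open node. Let $A(v)$ be the inspected set.

**Lemma 2:** *Under (11), $\max_v\mathsf E|A(v)|=o(p)$. If the degrees are bounded, then also $\max_v\sum_{v'}\Pr(A(v)\cap A(v')\ne\emptyset)=o(p)$.*

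*Proof.* We use a standard closure operation [4]. Every set $X$ of nodes lies in a set $X^+$, of size at most $2(\beta+1)|X|$, such that each component of the graph without $X^+$ has at most $2(\beta+1)$ neighbors in $X^+$. To obtain it, root a tree decomposition, mark one bag containing each member of $X$, and close the marked set under least common ancestors. At most $2|X|$ bags are marked, and each remaining subtree adjoins at most two of them. Take $X^+$ to be their union.

Put $X_0=\{v\}$ and $X_l=(X_{l-1}\cup\mathrm{parents}(X_{l-1}))^+$. For $\ell=\lfloor\sqrt{\ln p}\rfloor$ we have $|X_\ell|=p^{o(1)}$. Fix $i\notin X_\ell$. For $1\le l\le\ell$, let $B_l$ consist of the nodes of $X_l\setminus X_{l-1}$ that adjoin the component of $i$ in the graph without $X_l$.

A directed path from $i$ to $v$ first enters $X_l$ at a node of $B_l$, because all parents of $X_{l-1}$ lie in $X_l$. So $i\in A(v)$ requires that no $B_l$ be entirely closed. These sets are disjoint, and by (11) each is entirely closed with probability at least
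$$(\delta/2)^{2\beta+2}\ge(\delta/2)^2(\ln p)^{-2/5}.$$
Since $\ell(\ln p)^{-2/5}\to\infty$, the first claim follows.

For the second, use all neighbors in place of parents, and take $i=v'\notin X_\ell$. If $A(v)$ meets $A(v')$, there is a walk from $v'$ to $v$ with at most one closed interior node. Then at most one $B_l$ is entirely closed, which again has probability $o(1)$. ∎

**Bounded degrees.** Let $r$ and $r'$ be rows of $v$ and $v'$. Inspect $A(v)$, resample the variables in it, and recompute $\mathbf 1_{r'}$. The new indicator has the original law and is independent of $\mathbf 1_r$. It equals the old one unless $A(v)$ meets $A(v')$. Thus
$$|\mathsf{Cov}_P(\mathbf 1_r,\mathbf 1_{r'})|\le\Pr(A(v)\cap A(v')\neq\emptyset),$$
and Lemma 2 gives $\Delta\to0$.

**Arbitrary numbers of children.** Here $\Delta$ need not vanish, as a star shows. Choose $\nu$ nodes independently and uniformly, where $\nu\to\infty$ so slowly that $\nu\max_v\mathsf E|A(v)|=o(p)$. Find the rows they use. Since $Q$ is an average of $p$ bounded terms, one for each node, these rows estimate $Q$ with mean square error $O(1/\nu)$ under every $P_\lambda$.

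The search inspects $o(p)$ variables on average. By the chain rule, the divergence between the laws of its record under $P$ and $P_\lambda$ is $o(1)$. Consequently $\mathsf E_P[f(Q)L_\lambda]-\mathsf E_Pf(Q)\to0$ for every bounded Lipschitz $f$.

We finish with a standard argument for mixed normality [9]. Pass to a subsequence on which $(S,Q)$ converges in law under $P$. By (7), the limit satisfies $\mathsf E[e^{\lambda S}\mid Q]=e^{\lambda^2Q/8}$ for all rational $\lambda$. Thus $S$ is conditionally $\mathcal N(0,Q/4)$. By (8) and (10), $\mathcal R^*\to\mathsf E\Phi(-\sqrt Q/2)$ and $\mathcal J\to\mathsf EQ$. Jensen's inequality gives
$$\mathcal R^*\ge\Phi(-\sqrt{\mathcal J}/2)-o(1). \tag{12}$$

**Noisy layers.** To see that the order in (11) is sharp, we need a device that will also serve in Section 5. Let $\delta\le10^{-3}$. A *layer* is a set of binary nodes, and its *density* is its proportion of ones.

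To attach a layer of $M'\le2M$ nodes to a layer of $M$ nodes, give each old node $\lceil2M'/M\rceil$ tickets. Deal two tickets to each new node, at random without replacement, to name its parents. The new node is the NAND of its parents, flipped with probability $\delta$. Until we fix a wiring, probabilities include this random choice.

Put $f(s)=\delta+(1-2\delta)(1-s^2)$, and let $s_*\approx0.618$ be its fixed point. Put $a=0.02$.

**Lemma 3:** *Consider successive layers of widths $M_l$ and densities $s_l$. Suppose that $\sigma(s_0-s_*)\ge\zeta$, where $\sigma=\pm1$ and $0<\zeta\le a$.*

*(a) Put $\zeta_l=\min(1.1^l\zeta,a)$. Then $(-1)^l\sigma(s_l-s_*)\ge\zeta_l$ for all $l\le\ell$, except with probability at most $C\sum_{l=1}^\ell\exp(-M_l\zeta_l^2/C)$. The constant $C$ is absolute.*

*(b) For every $\eta>0$ there is an even $\ell_1$ such that the following holds for all sufficiently small $\delta$. If $\zeta=a$ and the widths tend to infinity, then $|s_{\ell_1}-(1+\sigma)/2|\le\eta$ with probability tending to one.*

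*Proof.* Given the preceding layer, $s_l$ has mean $f(s_{l-1})+O(1/M_{l-1})$. Exchanging two tickets affects at most two nodes. Azuma's inequality, applied to the tickets and then to the flips, gives
$$\Pr(|s_l-f(s_{l-1})|\ge u)\le Ce^{-M_lu^2/C}.$$
The map $f$ is decreasing, and
$$|f(s)-s_*|=(1-2\delta)(s+s_*)|s-s_*|\ge1.2\min(|s-s_*|,a).$$
Part (a) follows by induction, with $u=0.1\zeta_{l-1}$.

For $\delta=0$, the iterates of $f\circ f(s)=2s^2-s^4$ tend to $0$ below $s_*$ and to $1$ above it, uniformly away from $s_*$. Part (b) follows by continuity in $\delta$. ∎

**A counterexample of treewidth $O(\ln\ln p)$.** Take $\delta=10^{-3}$. Arrange layers of width $M=\lceil C_1\ln\ln n\rceil$ in a complete binary tree, with between $\rho n/16$ and $\rho n/4$ nodes in all. Add isolated fair coins so that $\kappa/n\to\rho$. Each node has at most two parents and four children, and the treewidth is less than $2M$.

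Let the nodes of the root layer be independent Bernoulli$(s_*)$. For fixed $K$, both events $F_\sigma=\{\sigma(s_0-s_*)\ge K/\sqrt M\}$ have probability bounded away from zero. On either event, the failure probability in Lemma 3(a) along any one branch is at most
$$C\sum_{l\ge1}e^{-K^21.1^{2l}/C}+C(\ln n)e^{-a^2M/C}.$$
This is below $a/4$ when $K$ and $C_1$ are large.

Let $Z$ be the average of $(-1)^l(s-s_*)$ over the non-leaf layers, where $l$ and $s$ are the depth and density of the layer. All but a vanishing fraction of these layers have $\zeta_l=a$. Hence $\mathsf E[Z\mid F_1]-\mathsf E[Z\mid F_{-1}]\ge a$ for large $n$. The events $F_\sigma$ are independent of the wiring, so this also holds for some fixed wiring, and then $\mathsf{Var}\,Z$ is bounded away from zero.

The value of a non-leaf node is a sum of row indicators of one of its children. So $Z$ is an affine function of the $\mathbf 1_r$ with coefficients $O(1/\kappa)$, and $\mathsf{Var}\,Z\le C\Delta$. The second half of Theorem 1 therefore applies to these midpoint networks. Collecting the results of this section gives the following.

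**Theorem 3:** *Every regular sequence satisfying (11) obeys the lower bound (12). If its degrees are bounded, it obeys (2) and (3). On the other hand, (2) fails for a regular sequence of binary networks of treewidth $O(\ln\ln p)$, with at most two parents and four children per node.*

In particular, the formulas of [13] hold for tree-augmented naive Bayes models and polytrees of bounded degree. On such networks, weighting by $w_0$ is optimal among all classifiers in the sense of Theorem 2.

## 5 NETWORKS THAT TEST SEQUENTIALLY

We now show that, without a bound on treewidth, (6) is the only restriction on the pair $(\mathcal J,\mathcal R^*)$. Fix $J>0$ and $R$ with $\mathcal W(J)\le R<1/2$. The value $R=1/2$ then follows by approximation. We first realize $(J,R)$ approximately by a Gaussian experiment, and then build this experiment into a network.

**The Gaussian experiment.** A *design* consists of strengths $\alpha_1,\dots,\alpha_T\ge0$ and switches $c_t=c_t(G_1,\dots,G_{t-1})\in\{0,1\}$. Given the past, $G_t$ is $\mathcal N(\pm\alpha_tc_t,1)$, with the sign determined by the class. Put
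$$\Lambda_\pm=\exp\sum_t(\pm\alpha_tc_tG_t-\alpha_t^2c_t/2),\qquad Q^\circ=4\sum_t\alpha_t^2c_t.$$
The $\Lambda_\pm$ are the likelihood ratios with respect to independent standard normal variables, and their second moments are at most $\exp\sum_t\alpha_t^2$. The risk and distance are given by (8), with $\Lambda_\pm$ and $Q^\circ$ in place of $L_{\pm1}$ and $Q$. Let $c_{T+1}$ indicate the Bayes decision $\Lambda_+>\Lambda_-$.

Take all strengths equal to $\alpha$. Switch off permanently once the absolute log likelihood ratio between the classes reaches $\ln((1-R)/R)$. This is Wald's test. As $T\to\infty$ and then $\alpha\to0$, the probability of not stopping and the mean overshoot tend to zero. By (5), the risk tends to $R$ and the distance to $\omega(R)\le J$.

To supply the remaining distance, append two stages. The first has strength zero. The second has strength $\alpha'$ and is switched on only if the first observation falls in a tail of small probability $\pi$. This adds $4\pi\alpha'^2$ to the distance, which can be any prescribed amount, and changes the risk by at most $\pi$.

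Finally, measurable sets can be approximated in Gaussian measure by finite unions of boxes. We may therefore replace $c_1,\dots,c_{T+1}$ by Boolean functions of the earlier bits $\mathbf 1\{G_t>\tau\}$, with $\tau$ in a finite grid. By the second moment bound, this changes the distance, the Bayes risk and the risk of $c_{T+1}$ arbitrarily little. Fix the resulting design.

**The network.** Fix a small $\eta>0$ and take $\ell_1$ from Lemma 3(b). We then choose a large power of two $K$, then a small $\delta$, and finally let $N\to\infty$. Stage $t$ has the following four parts, in this order. We analyze them under the midpoint network with random wiring. Every copy and every logical gate is flipped with probability $\delta$.

*Logic.* A circuit of fixed size, with at most two inputs and two outputs per gate, computes $c_t$ from the comparison bits of earlier stages. For small $\delta$, it is unlikely that any of its gates is flipped.

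*Broadcast.* A binary tree makes $K$ copies of the result. These copies are all correct with high probability when $\delta$ is small. Attach NAND layers whose widths double until they reach $N$, using an even number of layers, and then $\ell_1$ more of width $N$. The nodes of the last layer are the *controls*. By Lemma 3, their density is within $\eta$ of the copied bit, except with probability $C\sum_{l\ge0}\exp(-2^lKa^2/C)+o(1)$.

*Signals.* Each control has one child, called a *signal*. If the control is $0$, the signal is a fair coin. If the control is $1$, the signal equals $1$ with probability $\frac12(1\pm\alpha_t/\sqrt N)$, according to the class. These are the only rows that depend on the class. Under the midpoint network, each signal is a fair coin independent of all earlier nodes. Now let $G_t$ denote $N^{-1/2}\sum(2z-1)$, summed over the signals $z$ of this stage.

*Comparison.* Copy each signal through a binary tree of fixed depth $b$, and assign $K$ of its leaves to each threshold $\tau$. Give every such leaf, of value $y$, a child that equals $1$ with probability
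$$s_*+\tfrac14\big(2y-1-\tau/\sqrt N\big).$$
For each $\tau$, these children form a layer of $KN$ nodes. Its density satisfies
$$s_0-s_*=\frac{G_t-\tau+\xi}{4\sqrt N},\qquad \mathsf E\xi^2\le\frac4K+4b\delta .$$
The first term in this bound comes from drawing the children. The second comes from copying errors, which are independent between signals and have mean zero by symmetry.

Take $\delta\le1/(bK)$ and $\zeta=K^{-1/4}N^{-1/2}$. Then $s_0-s_*$ has the sign of $G_t-\tau$ and absolute value at least $\zeta$, unless $|G_t-\tau|\le5K^{-1/4}$ or $|\xi|>K^{-1/4}$. These exceptions have probability $O(K^{-1/4})+o(1)$.

Attach NAND layers of widths $M_l=\lceil1.1^{-l}KN\rceil$, up to the first even $\ell$ with $1.1^\ell\zeta\ge a$. The widths are summable, and yet
$$M_l\zeta_l^2\ge1.1^{\,l-4}\sqrt K .$$
So the failure probability in Lemma 3(a) is small for large $K$, uniformly in $N$. The last width is of order $\sqrt N$. Attach $\ell_1$ more layers of this width, and use the first node of the last one as the comparison bit. The nodes of that layer are exchangeable. The bit therefore equals $\mathbf 1\{G_t>\tau\}$ except with probability $\eta$ plus the small probabilities already counted.

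After stage $T$, one more logic circuit computes $c_{T+1}$ in an *output node*.

Every node has at most two parents and four children. The total size is $O(N)$, because the widths form geometric progressions. For any $\rho$, take $N$ to be a sufficiently small multiple of $n$, and add isolated fair coins so that $\kappa/n\to\rho$. The sequence is then regular, and $\delta$ does not depend on $\rho$.

**Risk and distance.** Evaluate $c_t$, $\Lambda_\pm$ and $Q^\circ$ at the network's variables $G_t$. Let $\tilde c_t$ be the density of the controls. Let $\tilde G_t$ be the sum defining $G_t$, restricted to signals whose control is $1$. The number of parts is fixed. A union bound shows that, for large $K$, small $\delta$ and large $N$,
$$\mathsf E(\tilde G_t-c_tG_t)^2=\mathsf E|\tilde c_t-c_t|\le C\eta,\qquad \Pr(\text{output}\ne c_{T+1})\le C\eta,$$
where $C$ depends only on the design. Directly from the signal rows,
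$$\ln L_{\pm1}=\sum_t(\pm\alpha_t\tilde G_t-\alpha_t^2\tilde c_t/2)+O(N^{-1/2}),\qquad Q=4\sum_t\alpha_t^2\tilde c_t .$$
The second moments of $L_{\pm1}$ and $\Lambda_\pm$ are bounded in terms of the design alone. Hence
$$\mathsf E\big[|L_1-\Lambda_+|+|L_{-1}-\Lambda_-|+|Q-Q^\circ|+\mathbf 1\{\text{output}\ne c_{T+1}\}\big]$$
is as small as we please when $\eta$ is small and $N$ is large. Fix a wiring for which this expectation is at most its average over wirings.

The law of $(G_1,\dots,G_T)$ does not depend on the wiring, and tends to the standard normal law. The switches are continuous almost everywhere. By (8), the distance, the ideal risk and the risk of the output node are therefore arbitrarily close to those of the design.

**Training.** Among the $2p$ rules that classify by one feature or its negation, choose one with the least training error. By Hoeffding's inequality, its risk exceeds that of the output node by at most $O(\sqrt{\ln p/n})$.

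The plug-in discriminant $\mathcal D_1$ also does well when $\rho$ is small. Given counts above $n\delta^2/2$, the first two moments of $\ln(\hat\theta_r^j(y)/\theta_r^j(y))$ are $O(1/n)$, with a constant depending only on $\delta$. Revealing the features in order, as in Section 3, shows that $\min(1,|\mathcal D_1-\mathcal D|)$ has mean $O(\sqrt\rho)+o(1)$. This mean bounds the excess risk, since a wrong sign costs $\tanh(|\mathcal D|/2)$ and requires $|\mathcal D|\le|\mathcal D_1-\mathcal D|$.

Together with (6), this proves our main result.

**Theorem 4:** *Let $J>0$, $\mathcal W(J)\le R\le1/2$ and $\varepsilon>0$. There is $\delta>0$ such that, for every $\rho>0$, some regular sequence of binary networks, with at most two parents and four children per node, satisfies*
$$|\mathcal J-J|\le\varepsilon,\qquad|\mathcal R^*-R|\le\varepsilon$$
*for all large $n$. On these networks a classifier trained from the data has risk at most $R+\varepsilon$. If $\rho$ is small enough, so does the plug-in classifier. No pair of distributions admits a risk below $\mathcal W(\mathcal J)$.*

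As $\mathcal J\to\infty$, we have $\mathcal W(\mathcal J)\sim e^{-\mathcal J/2}$, whereas $\Phi(-\sqrt{\mathcal J}/2)=e^{-\mathcal J/8+o(\mathcal J)}$. The largest possible gain in the exponent is thus exactly a factor of four. Two parents are needed for any gain, since networks with one parent per node are forests and obey (12).

**Example:** Take binary features, $\mathcal J=16$ and $\rho=24$. The plug-in formula predicts the risk $\Phi(-1)\approx0.159$. By (2), even exact knowledge of the parameters should give only $\Phi(-2)\approx0.023$. Both predictions are correct for every regular sequence of trees of bounded degree. On the networks of Theorem 4, a trained classifier comes arbitrarily close to $\mathcal W(16)\approx0.00033$.

## 6 Conclusions and scope for the future

The Gaussian formulas of [13] do not require independent blocks. They hold whenever the row indicators are asymptotically uncorrelated on average. For bounded degrees, this is guaranteed up to treewidth of order $\ln\ln p$ and no further. The optimally weighted risk is a lower bound on average for every network. For individual networks, both the penalty for dimension and the ideal Gaussian risk can be overcome, and $\mathcal W(\mathcal J)$ is the exact limit.

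Several questions remain. We have not matched the two constants in front of $\ln\ln p$. Our example of that treewidth has a larger risk than (2), and we do not know the least treewidth at which the risk can be smaller. In Theorem 4 the bound $\delta$ depends on the desired accuracy, so the best risk for a prescribed $\delta$ is also open. Finally, our proofs concern finite-valued features, and continuous families will need a substitute for the lower bound on the conditional probabilities.
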